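# On Event Triggered Tracking without a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tallapragada and Chopra showed how to implement a tracking control law with event triggered updates, given a Lyapunov function and the Lipschitz constants of the loop. In this paper we study how much of this information can be removed. The continuous-time law is assumed to give global uniform asymptotic tracking of references that are uniformly bounded in size and in variation per unit time. We show that a bound $\ell(R)$ on the Lipschitz constants at error radius $R$ is enough to reach any prescribed ultimate bound, from every initial state, with a positive minimum inter-execution time. A single rule, with thresholds of order $1/(k\ln k)$, serves all such polynomial loops. We then prove a matching lower bound for all deterministic sample-and-hold controllers that keep the error bounded on every loop obeying the bound $\ell$. If $\ell$ is a constant or a power, the least worst-case number of executions in $[0,T]$, over motions of speed at most one, is $\exp\big((1+o(1))\int_0^T\ell\big)$. Finally, a family of growth bounds admits a common controller, deterministic or randomized, if and only if one function eventually dominates each of them. The counterexamples are planar and locally Lipschitz, and the same linear feedback stabilizes all of them.

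## I. Introduction

An event triggered controller recomputes the control only when a monitored condition calls for it. Such controllers are usually designed by emulation: a continuous-time law is found first, and the triggering condition is derived from a certificate of its stability. The certificate may be much harder to obtain than the law. It is therefore natural to ask what a triggering condition has to know about the loop.

Most designs for nonlinear systems start from a Lyapunov function or an input-to-state stability (ISS) estimate [2], [3], [4], or compute such a certificate from data [5]. Model-free designs exist for plants with special structure, such as high-gain stabilizable systems [6] and fully actuated first order systems [7]. Limits of sampled-data feedback for uncertain Lipschitz plants were found in [8], for a prescribed sampling period. We know of no earlier result that gives matching upper and lower bounds for general asymptotically stable loops with adaptively chosen execution times.

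Our starting point is the tracking controller of Tallapragada and Chopra [1], which assumes asymptotic stability in place of ISS with respect to measurement errors. Under ISS, any fixed bound on the measurement error keeps the state bounded. Under asymptotic stability alone, the tolerable measurement error may shrink as the tracking error grows. In [1] it is computed from the Lyapunov function and from a vector of Lipschitz constants that is updated along the trajectory, a computation the authors describe as costly.

The **main contribution** of this paper is to show that the Lyapunov function can be dropped, to determine what this costs, and to show that the Lipschitz information cannot be dropped as well.

- Theorem 1 gives a triggering condition that uses only a growth bound on the Lipschitz constants. It achieves any ultimate bound with a positive minimum inter-execution time. Unlike [1], it does not bound the settling time uniformly, though it does bound the total time spent outside the target ball.
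- Theorem 2 gives a lower bound on the number of executions of any deterministic sample-and-hold controller that keeps the error bounded using only this information. Theorem 3 shows that the exponents of the two bounds agree, for constant or power growth and motions of speed at most one.
- Theorem 4 characterizes the families of growth bounds that admit a common controller. In particular, no sample-and-hold controller, even a randomized one, works for all the loops covered by [1] without being told something about the plant.

Several ideas are borrowed. A bounded perturbed trajectory is known to be shadowed by a true one when the perturbation decays fast enough relative to the contraction of the flow [11], and step sizes such as $1/(k\ln k)$ occur in this connection in stochastic approximation [12]. Here boundedness itself has to be proved. Tightening a design parameter after each failure is standard in universal adaptive control [13]. That decaying additive perturbations can destabilize a globally stable system is known from [9], [10]. In our examples the perturbation is created by the hold itself, and the controller cannot detect it.

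Section II states the problem, and Section III gives the assumptions and the triggering condition. Ultimate boundedness is proved in Section IV and the lower bounds in Section V. Section VI applies the results to specific threshold sequences, and Section VII concludes.

## II. Problem statement and notation

As in [1], the plant and the reference system are

$$\dot x=f(x,u),\qquad \dot x_d=f_r(x_d,v),\qquad x,x_d\in\mathbb R^n,\ u\in\mathbb R^m,\ v\in\mathbb R^q. \tag{1}$$

Let $\tilde x=x-x_d$, $w=[x_d;v]$ and $\xi=[\tilde x;w]$. All norms are Euclidean. A *loop* $\Sigma$ consists of $f$, $f_r$, a control law $u=\gamma(\xi)$ and a set of admissible references $w$. With continuous updates the tracking error obeys the *nominal* equation

$$\dot z=F(z,w(t)),\qquad F(z,w)\triangleq f(z+x_d,\gamma([z;w]))-f_r(x_d,v). \tag{2}$$

If $\gamma(\xi(t_i))$ is held on $[t_i,t_{i+1})$, then

$$\dot{\tilde x}=F(\tilde x,w)+g(t),\qquad g(t)\triangleq G(\xi(t),\xi(t_i)), \tag{3}$$

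where $G(\xi,\xi')\triangleq f(\tilde x+x_d,\gamma(\xi'))-f(\tilde x+x_d,\gamma(\xi))$. The measurement error is $e(t)=\xi(t_i)-\xi(t)$.

The lower bounds are not restricted to emulation. A *sample-and-hold controller* executes at times $0=t_0<t_1<\cdots$ and holds an arbitrary value $u_i$ on $[t_i,t_{i+1})$, where $t_{i+1}=\infty$ is allowed. The value $u_i$ is determined by $\xi|_{[0,t_i]}$, and whether $t_{i+1}\le t$ is determined by $\xi|_{[0,t]}$. The controller thus measures $\xi$ continuously and exactly, and has unlimited memory. It is given $\gamma$ and $f_r$, but not $f$. It is deterministic unless stated otherwise.

A controller is *safe* for a class of loops if, for every loop in the class, every admissible reference and every initial state, the solution exists for all time, the execution times do not accumulate, and $\tilde x$ is bounded. Our objective is to find which classes admit a safe controller, and how many executions it needs.

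## III. Event-triggering condition based on a growth bound

The **main assumptions** are the following. The controller does not know $\beta$, $c$ or $d$.

**(A1)** There is a class $\mathcal{KL}$ function $\beta$ such that, for every admissible $w$, every solution of (2) satisfies $\|z(t)\|\le\beta(\|z(t')\|,t-t')$ for $t\ge t'\ge0$.

**(A2)** Each of $f$, $f_r$ and $\gamma$ is locally Lipschitz.

**(A3)** There are $c,d\geq 0$ such that every admissible $w$ is right continuous, satisfies $\|w(t)\|\le d$, and has total variation at most $c$ on every interval of length one.

These follow from the hypotheses of [1, Theorem 1]. Assumption (A3) also allows $v$ to jump. Note that (A1) forces $\beta(s,0)\ge s$.

A *growth function* is a continuous nondecreasing function $\ell:[0,\infty)\to[1,\infty)$, and we write

$$\Lambda(s)\triangleq\int_0^s\ell(R)\,dR .$$

The class $\mathcal C(\ell)$ consists of the loops that satisfy (A1)–(A3) and, for some $K\ge1$,

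$$\|F(z,w)-F(z',w)\|\le\ell(R)\|z-z'\|,\qquad \|G(\xi,\xi')\|\le K\ell(R)\|\xi-\xi'\| \tag{4}$$

for all $R\geq 0$ and all $\xi=[z;w]$, $\xi'=[z';w']$ with $\|z\|,\|z'\|\le R$ and $\|w\|,\|w'\|\le d$. Every loop satisfying (A1)–(A3) lies in some $\mathcal C(\ell)$. We denote by $M(R)\ge1$ a bound on $\|F+G\|$ over the same set.

The thresholds are generated by a *profile*, which is a nonincreasing function $\delta:[0,\infty)\to(0,1]$, through

$$s_0=0,\qquad \delta_k=\delta(s_k),\qquad s_{k+1}=s_k+\delta_k . \tag{5}$$

Then $s_k\to\infty$. Conversely, every nonincreasing sequence in $(0,1]$ with infinite sum arises in this way, from the profile equal to $\delta_k$ on $[s_k,s_{k+1})$. The profile will be required to satisfy

$$\sum_{\nu=1}^\infty\delta(\nu)\,\mathrm e^{\Lambda(\nu+a)}<\infty\qquad\text{for every }a\ge0 . \tag{6}$$

For any $\ell$, one such profile is

$$\delta(s)=\exp\big(-\Lambda(s+\sqrt s)-\sqrt s\big). \tag{7}$$

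Fix the desired ultimate bound $r\in(0,1]$ and let $h_j=r/(4j)$. The **triggering condition** runs in stages $j=1,2,\dots$, the first of which begins with an execution at $t=0$. Every execution sets $u=\gamma(\xi)$. Each stage has two phases.

*Capture phase.* Let $\tau_0$ be the execution time at which the stage begins. The next executions occur at

$$\tau_{k+1}=\min\big\{t>\tau_k:\ \max\{t-\tau_k,\ \|\tilde x(t)-\tilde x(\tau_k)\|\}=\delta_k\big\}. \tag{8}$$

The phase ends at the first $\tau_k$, $k\ge0$, with $\|\tilde x(\tau_k)\|\le h_j$.

*Holding phase.* From then on, executions occur at

$$t_{i+1}=\inf\big\{t>t_i:\ \|\tilde x(t)\|\ge r,\ \text{ or }\ \big(t\ge t_i+h_j\text{ and }\|e(t)\|\ge h_j\big)\big\}. \tag{9}$$

The phase ends, and stage $j+1$ begins, at the first execution with $\|\tilde x\|\ge r/2$.

In (8), the number $s_k$ bounds both the time elapsed and the displacement. Hence it also bounds the Lipschitz constants that the trajectory can have met, and this takes the place of the invariant sublevel sets used in [1].

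## IV. Ultimate boundedness of the tracking error

The first lemma shows that every capture phase ends. The early steps may be far too coarse, so the error need not stay near the nominal solution with the same initial value. We compare it with the nominal solution that has the same *final* value.

**Lemma 1.** *Let $\Sigma\in\mathcal C(\ell)$ and suppose that (6) holds. For each $R\geq 0$ there are $k_0$, $R_1$ and $M_1$, depending only on $\Sigma$, $\ell$, $\delta$ and $R$, with the following property. If (8) is applied indefinitely from a time $\tau_0$ with $\|\tilde x(\tau_0)\|\le R$, then $\|\tilde x\|\le\beta(R_1,0)+1$ throughout, $\delta_k/M_1\le\tau_{k+1}-\tau_k\le\delta_k$ for all $k$, and*

$$\|\tilde x(\tau_k)\|\le\beta\big(R_1,(s_k-s_{k_0})/M_1\big),\qquad k\ge k_0 . \tag{10}$$

*Proof.* Each $\tau_{k+1}$ is well defined, because the solution cannot escape while it stays within $\delta_k$ of $\tilde x(\tau_k)$. The interval $I_i=[\tau_i,\tau_{i+1}]$ has length at most $\delta_i$, and $\|\tilde x\|\le R+s_i+1$ on it. Thus (4) holds with the constant $\ell_i\triangleq\ell(R+s_i+2)$ within distance one of $\tilde x(t)$, for $t\in I_i$. If $c_i$ is the variation of $w$ on $I_i$, then

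$$\int_{I_i}\|g\|\,dt\le K\ell_i\,\delta_i(\delta_i+c_i).$$

Since $\ell$ is nondecreasing,

$$\sum_{i'\le i}\ell_{i'}\delta_{i'}\le\Lambda(R+s_i+3),\qquad \ln \ell_i\le\ell_i\le\Lambda(R+s_i+4)-\Lambda(R+s_i+3).$$

By (6) there is an integer $\nu_0\geq1$ such that

$$\eta\triangleq2K(1+c)\sum_{\nu\ge\nu_0}\delta(\nu)\,\mathrm e^{\Lambda(\nu+R+5)}<1 .$$

Let $k_0$ be the first index with $s_{k_0}\ge\nu_0$. Fix $k>k_0$ and solve (2) backward in time from $z(\tau_k)=\tilde x(\tau_k)$. Let $t\in[\tau_{k_0},\tau_k]$ be such that $z$ exists and $\|z-\tilde x\|\le1$ on $[t,\tau_k]$. Let $L$ be the function equal to $\ell_i$ on $I_i$. Gronwall's inequality in reversed time gives

$$\|z(t)-\tilde x(t)\|\le\int_t^{\tau_k}\|g(t')\|\exp\Big(\int_t^{t'}L\Big)dt'\le K\sum_{i\ge k_0}\delta_i(\delta_i+c_i)\,\mathrm e^{\Lambda(R+s_i+4)} . \tag{11}$$

Consider the indices $i$ with $\nu\le s_i<\nu+1$. They satisfy $\delta_i\le\delta(\nu)$ and $\sum\delta_i\le2$. Their intervals $I_i$ are consecutive and have total length at most two, so $\sum c_i\le2c$. Hence the right side of (11) is at most $\eta<1$.

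By continuation, $z$ exists back to $\tau_{k_0}$, and $\|z(\tau_{k_0})\|\le R_1\triangleq R+s_{k_0}+1$. Applying (A1) to $z$,

$$\|\tilde x(\tau_k)\|=\|z(\tau_k)\|\le\beta(R_1,\tau_k-\tau_{k_0}).$$

For $k\le k_0$ we have $\|\tilde x(\tau_k)\|\le R_1\le\beta(R_1,0)$. Therefore $\|\tilde x\|\le\beta(R_1,0)+1$ throughout, and $\|\dot{\tilde x}\|\le M_1\triangleq M(\beta(R_1,0)+1)$. By (8), $\tau_{k+1}-\tau_k\ge\delta_k/M_1$, and summing these inequalities gives (10). ∎

The next lemma shows that the number of stages is bounded.

**Lemma 2.** *Let $\Sigma\in\mathcal C(\ell)$. In the holding phase of stage $j$, $\|\tilde x\|\le r$ and the inter-execution times are at least $\min\{h_j,r/(2M(1))\}$. There is $j^*$, depending only on $\Sigma$, $\ell$ and $r$, such that this phase never ends if $j\ge j^*$.*

*Proof.* Each interval of the phase starts with $\|\tilde x\|<r/2$, so the first two claims follow from (9).

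Choose $\rho>0$ with $\beta(\rho,0)\le r/4$, so that $\rho\le r/4$. Choose an integer $T\ge1$ with $\beta(\rho,T)\le\rho/2$. Consider a window $[t',t'']$ of length at most $T$ inside the phase.

On $[t_i,t_{i+1})$ we have $\|e(t)\|<h_j$ once $t\ge t_i+h_j$. Before that, $\|e(t)\|$ is at most the variation of $\xi$ on $[t_i,t]$. These initial pieces have length at most $h_j$ and do not overlap. Those that meet the window, cut off at $t''$, lie in $[t'-1,t'']$. Consequently

$$\int_{t'}^{t''}\|e\|\,dt\le h_jT+h_j(T+1)(M(1)+c).$$

Suppose $\|\tilde x(t')\|\le\rho$, and let $z$ solve (2) with $z(t')=\tilde x(t')$. Both $z$ and $\tilde x$ remain in the unit ball. By Gronwall's inequality, $\|\tilde x-z\|\le Ch_j$ on the window, where

$$C\triangleq K\ell(1)\,\mathrm e^{\ell(1)T}(T+1)(1+M(1)+c).$$

Let

$$j^*\triangleq\lceil Cr/(2\rho)\rceil, \tag{12}$$

so that $Ch_j\le\rho/2$ for $j\ge j^*$. Then $\|\tilde x\|\le r/4+\rho/2<r/2$ on the window, so the phase cannot end in $[t',t'+T]$. Moreover $\|\tilde x(t'+T)\|\le\rho$. The phase starts with $\|\tilde x\|\le h_j\le\rho$, and induction over successive windows completes the proof. ∎

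Together the lemmas yield the first main result.

**Theorem 1.** *Let $\Sigma\in\mathcal C(\ell)$, let the profile satisfy (6), and let $r\in(0,1]$. Under the triggering condition (8)–(9), solutions exist for all time and the following hold.*

*(i) Uniformly over admissible references and bounded sets of initial errors, $\tilde x$ is bounded, the total time during which $\|\tilde x\|>r$ is bounded, and the inter-execution times are bounded away from zero.*

*(ii) After a finite time, $\|\tilde x\|<r$ and all inter-execution times are at least $r/(4j^*)$. Here $j^*$ depends neither on the initial error nor on the particular admissible reference.*

*Proof.* By Lemma 2 there are at most $j^*$ stages. Let $\|\tilde x(0)\|\le R$ with $R\ge1$. Every capture phase then starts with $\|\tilde x\|\le R$. By (10) there is $k^*$, independent of the reference, such that $\|\tilde x(\tau_{k^*})\|\le h_{j^*}$ if the phase lasts that long.

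Each capture phase therefore lasts at most $s_{k^*}$, has inter-execution times at least $\delta_{k^*}/M_1$, and obeys the error bound of Lemma 1. Lemma 2 covers the holding phases, which proves (i). In the last holding phase the condition $\|\tilde x\|\ge r$ never occurs, since it would end the phase. Hence (9) gives (ii). ∎

**Remark 1.** If $\beta(s,t)\le C_0s\,\mathrm e^{-\omega_0t}$ for small $s$, with $\omega_0>0$, then $r/\rho$ and $T$ can be chosen independently of $r$. By (12), the final inter-execution times are then at least a constant multiple of $r$. This is the order that [1, Theorem 1] guarantees when a quadratic Lyapunov function with quadratic decay is known.

**Remark 2.** By Lemma 1, applying (8) forever gives $\tilde x\to0$ without accumulation of execution times, although the inter-execution times then tend to zero.

## V. Lower bounds for sample-and-hold controllers

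We construct planar plants that contain a ray to infinity. Under continuous feedback, a small leak pushes every trajectory off the ray, and the trajectory then converges. The leak will be chosen to vanish at the control values that a given controller holds.

Fix a growth function $\ell$ and $\theta\in[\frac12,1)$. Let $\mu=(1-\theta)/6$ and $W=2/\mu$. Write $p_+=\max\{p,0\}$, and define

$$\psi(p)=\mu\int_{p-1/\mu}^{p}\frac{ds}{\ell(s_+)},\qquad \sigma(y)=\min\{\mu y,2\}.$$

Since $\ell\ge1$ is nondecreasing,

$$|\psi'|\le\mu,\qquad 1\le\ell\big((p-1/\mu)_+\big)\le\frac1{\psi(p)}\le\ell(p_+). \tag{13}$$

A *leak* is a function $\phi:\mathbb R^2\to[0,1]$ that is $\mu$-Lipschitz in each variable. The loop $\Sigma_\phi$ has state $x=[p;y]$, reference $w\equiv0$ with $f_r=0$, control law $\gamma=p$, and plant

$$\dot p=\sigma(y)-\operatorname{sat}(\mu p),\qquad \dot y=-\min\Big\{\sigma(y),\ \frac{\theta|y-W|}{\psi(p)}+\phi(p,u)\Big\}, \tag{14}$$

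where $\operatorname{sat}$ is saturation to $[-1,1]$.

**Lemma 3.** *Suppose that the leak satisfies*

$$\int_{1/\mu}^\infty\phi(p,p)\,\mathrm e^{\theta\Lambda(p-1/\mu)}\,dp=\infty . \tag{15}$$

*Then $\Sigma_\phi\in\mathcal C(\ell)$, and $\Sigma_\phi$ satisfies all the hypotheses of [1, Theorem 1].*

*Proof.* We first check (4). As $\sigma\le2$ and $\phi\ge0$, the term $\theta|y-W|/\psi(p)$ in (14) may be replaced by $A(p,y)=\min\{2,\theta|y-W|/\psi(p)\}$. By (13), almost everywhere in the ball of radius $R$,

$$|\partial_yA|\le\theta\ell(R),\qquad|\partial_pA|\le2|\psi'|/\psi\le2\mu\ell(R).$$

The function $p\mapsto\phi(p,p)$ is $2\mu$-Lipschitz, and so is the first component of $F$. Thus $F$ has Lipschitz constant at most $(\theta+6\mu)\ell(R)=\ell(R)$ on the ball. Also $\|G(\xi,\xi')\|\le\mu\|\xi-\xi'\|$. Assumptions (A2) and (A3) are immediate.

Now let $u=p$. The vector field grows at most linearly, so solutions exist for all time. Near the origin the system is $\dot p=\mu(y-p)$, $\dot y=-\mu y$, which is exponentially stable.

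For $y\le0$ we have $\dot y=-\mu y$. For $0<y<W$ we have $-\mu y\le\dot y\le-\min\{\mu y,\theta(W-y)\}$. Hence, if $y<W$ at some time, then $y\to0$, and the first equation of (14) gives $p\to0$.

It remains to exclude a solution with $\zeta\triangleq y-W\ge0$ for all time. Along it $\dot p\ge1$, and $\dot p=1$ once $p\ge1/\mu$. Using $s=p-1/\mu$ as the time variable,

$$\frac{d\zeta}{ds}=-\min\{2,\ \theta\zeta/\psi+\phi(p,p)\}.$$

Whenever $\zeta\ge\psi$, the derivative of $\zeta-\psi$ is at most $\mu-\theta<0$. So $\zeta\le\psi$ for all large $s$, and the minimum then equals its second argument. By (13), $1/\psi\ge\ell(s)$, and therefore

$$\frac d{ds}\big(\zeta\,\mathrm e^{\theta\Lambda(s)}\big)\le-\phi(p,p)\,\mathrm e^{\theta\Lambda(s)}$$

for all large $s$. With (15), this contradicts $\zeta\ge0$.

The origin is thus globally asymptotically stable, which gives (A1). For a locally Lipschitz system with this property, the converse theorem [14] provides a smooth $V$ and class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and $\dot V\le-V$. This is the Lyapunov assumption of [1], with $\alpha_3=\alpha_1$. The assumptions of [1] on the reference hold because $w\equiv0$. ∎

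Fix $a\ge0$, let $p_\nu=1/\mu+a+\nu$, and consider the *ray*

$$x^*(t)=[\,p_1+t;\ W\,],\qquad t\ge0 .$$

It has unit speed and does not depend on $\ell$. It solves (14) for as long as $\phi(p_1+t,u(t))=0$. Let $N(t)$ be the number of executions that a controller makes in $[0,t]$ when it observes the ray. The second main result bounds this number from below.

**Theorem 2.** *Suppose that a deterministic sample-and-hold controller is safe for $\mathcal C(\ell)$, and let $\theta\in[\frac12,1)$ and $a\ge0$. For each $T$ there is a loop in $\mathcal C(\ell)$ on which the controller, started at $x^*(0)$, observes the ray during $[0,T]$ and makes $N(T)<\infty$ executions. Moreover,*

$$\sum_{\nu=1}^\infty\frac{\mathrm e^{\theta\Lambda(\nu+a)}}{N(\nu)}<\infty . \tag{16}$$

*In particular, $N(\nu)\ge \mathrm e^{\theta\Lambda(\nu+a)}$ for all large integers $\nu$.*

*Proof.* The leak $\phi_T(p,u)=\min\{1,\mu(p-p_1-T)_+\}$ satisfies (15). With this leak the state follows the ray on $[0,T]$, whatever the input. Lemma 3 and safety give the first claim.

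Let $U_\nu$ be the set of values that the controller applies during $[0,\nu]$ when it observes the ray. It has at most $N(\nu)$ elements. Define $\phi=0$ for $p\le p_1$, and

$$\phi(p,u)=\mu\min\{p-p_\nu,\ p_{\nu+1}-p,\ \operatorname{dist}(u,U_\nu)\},\qquad p\in[p_\nu,p_{\nu+1}],\ \nu\geq1 .$$

This is a leak. For $t\in[\nu-1,\nu]$ the ray has $p\in[p_\nu,p_{\nu+1}]$ and the controller's response lies in $U_\nu$, so $\phi$ vanishes. By induction over the executions, using causality and uniqueness of solutions of (14), the controlled state of $\Sigma_\phi$ started at $x^*(0)$ follows the ray forever. It is unbounded, so safety implies $\Sigma_\phi\notin\mathcal C(\ell)$. By Lemma 3, the integral in (15) is finite.

The set $U_\nu$ cuts $[p_\nu,p_{\nu+1}]$ into at most $N(\nu)+1\le2N(\nu)$ pieces. A piece of length $\lambda$ contributes $\mu\lambda^2/4$ to the integral of $\phi(p,p)$. By the Cauchy–Schwarz inequality,

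$$\int_{p_\nu}^{p_{\nu+1}}\phi(p,p)\,\mathrm e^{\theta\Lambda(p-1/\mu)}dp\ge\frac{\mu\,\mathrm e^{\theta\Lambda(\nu+a)}}{8N(\nu)} .$$

Summing over $\nu$ proves (16). ∎

**Remark 3.** The plant with leak $\phi_T$ does not depend on $u$, so a controller that knew it would need only one execution. The cost in (16) is due entirely to the missing information.

Applied to our own rule, Theorem 2 shows that the exponent in (6) cannot be reduced by any constant factor.

**Corollary 1.** *If the rule (8)–(9) with profile $\delta$ is safe for $\mathcal C(\ell)$, then (6) holds with $\theta\Lambda$ in place of $\Lambda$, for every $\theta<1$.*

*Proof.* On the ray the rule stays in its first capture phase, and $\tau_k=s_k$. Thus $N(\nu)\le1+\nu/\delta(\nu)\le2\nu/\delta(\nu)$. Apply (16) with some $\theta'\in(\theta,1)$, $\theta'\ge\frac12$. The factor $\nu$ is absorbed because $\Lambda(\nu+a)\ge\nu$. ∎

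To compare arbitrary controllers, let $N^*(T)$ be the supremum of the number of executions in $[0,T]$. The supremum is over all loops in $\mathcal C(\ell)$, references and initial states for which the controlled motion satisfies $\|\dot{\tilde x}\|\le1$ on $[0,T]$.

**Theorem 3.** *Let $\ell(R)=\ell_0(1+R)^b$ with $\ell_0\ge1$ and $b\ge0$. Every deterministic sample-and-hold controller that is safe for $\mathcal C(\ell)$ satisfies*

$$\ln N^*(T)\ge(1+o(1))\,\frac{\ell_0T^{b+1}}{b+1},\qquad T\to\infty .$$

*For each fixed $r$, the rule (8)–(9) with profile (7) attains equality.*

*Proof.* Theorem 2 gives $\ln N^*(T)\ge\theta\Lambda(\lfloor T\rfloor)$ for large $T$, for each $\theta\in[\frac12,1)$. This is the lower bound.

For the upper bound, suppose $\|\dot{\tilde x}\|\le1$ on $[0,T]$. Each capture interval contained in $[0,T]$ has length exactly $\delta(s_k)$, with $s_k\le T$, so its length is at least $\delta(T)$.

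A completed holding phase takes $\|\tilde x\|$ from at most $r/4$ to at least $r/2$, so it lasts at least $r/4$. Thus $j\le1+4T/r$, and each holding interval contained in $[0,T]$ has length at least $\min\{h_j,r/2\}\ge r^2/(4r+16T)$. Hence

$$N^*(T)\le1+T\max\{1/\delta(T),\ (4r+16T)/r^2\}.$$

Finally, $\ln(1/\delta(T))=\Lambda(T+\sqrt T)+\sqrt T\sim\ell_0T^{b+1}/(b+1)$. ∎

The last result says how precisely the growth function has to be known. A *randomized* controller is a deterministic controller that depends measurably on a random seed. It is safe if the requirements of Section II hold with probability one for each loop, reference and initial state.

**Theorem 4.** *For a nonempty family $\mathcal L$ of growth functions, the following are equivalent.*

*(a) There is a growth function $\ell^*$ such that each $\ell\in\mathcal L$ satisfies $\ell(R)\le\ell^*(R)$ for all $R$ beyond some radius depending on $\ell$.*

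*(b) There is one profile for which the conclusions of Theorem 1 hold on all of $\bigcup_{\ell\in\mathcal L}\mathcal C(\ell)$.*

*(c) Some sample-and-hold controller, possibly randomized, is safe for $\bigcup_{\ell\in\mathcal L}\mathcal C(\ell)$.*

*Moreover, no such controller is safe for all the planar loops with $\gamma=\tilde x_1$ and $w\equiv0$ that satisfy the hypotheses of [1, Theorem 1].*

*Proof.* Under (a), the integral of each $\ell\in\mathcal L$ exceeds that of $\ell^*$ by at most a constant. The profile (7) built from $\ell^*$ therefore satisfies (6) for every $\ell\in\mathcal L$, which gives (b). Clearly (b) implies (c).

Assume (c), and take $\theta=\frac12$ and $a=0$. The ray is the same for every $\ell$, and so are the random sets $U_\nu$ of the proof of Theorem 2. The leaks $\phi_T$ show that these sets are almost surely finite.

Choose an integer $Q_\nu\ge1$ with $\Pr(|U_\nu|>Q_\nu)\le2^{-\nu-2}$, and divide $[p_\nu,p_{\nu+1}]$ into $2^{\nu+2}Q_\nu$ equal parts. By averaging, the interior $J_\nu$ of one of these parts meets $U_\nu$ with probability at most $2^{-\nu-1}$. Define a leak by $\phi=0$ for $p\le p_1$ and

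$$\phi(p,u)=\mu\min\{\operatorname{dist}(p,\mathbb R\setminus J_\nu),\ \operatorname{dist}(u,\mathbb R\setminus J_\nu)\},\qquad p\in[p_\nu,p_{\nu+1}].$$

With probability at least $\frac12$, $U_\nu\cap J_\nu$ is empty for every $\nu\geq1$, and the state then follows the ray forever. By safety and Lemma 3, (15) fails for each $\ell\in\mathcal L$. Writing $\lambda_\nu$ for the length of $J_\nu$, we obtain $\sum_\nu\lambda_\nu^2\,\mathrm e^{\Lambda(\nu)/2}<\infty$. Hence

$$\ell(\nu-1)\le\Lambda(\nu)\le4\ln(1/\lambda_\nu)\qquad\text{for all large }\nu .$$

The right side does not depend on $\ell$. Any growth function with $\ell^*(\nu-2)\ge4\ln(1/\lambda_\nu)$ for all $\nu\ge2$ satisfies (a).

This argument used only loops $\Sigma_\phi$ that satisfy (15), and these satisfy the hypotheses of [1, Theorem 1] by Lemma 3. The family of all growth functions violates (a), as $\ell=\ell^*+1$ shows. This proves the last claim. ∎

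## VI. Examples

We apply the results to two classes of loops.

**Case I: polynomial growth.** Take

$$\delta_k=\frac1{(k+2)\ln(k+2)},\qquad k=0,1,2,\dots \tag{17}$$

Comparison with an integral gives $s_{k+1}<\ln\ln(k+2)+2$, so $\delta(s)\le2\exp(-\mathrm e^{s-2})$. Condition (6) therefore holds whenever $\ell(R)=o(\mathrm e^R)$.

In particular, *the single rule (8), (9), (17) has all the properties in Theorem 1 for every loop with polynomial $f$, $f_r$ and $\gamma$ that satisfies (A1) and (A3).* The triggering condition uses neither the dimensions, the degrees nor the coefficients. The cubic spring simulated in [1] is one such loop.

For the class of all loops with polynomially growing Lipschitz constants, the power of the logarithm in (17) cannot be changed. Replace $\ln(k+2)$ by $\ln^\alpha(k+2)$.

- If $\alpha>1$, the thresholds are summable, and executions accumulate on a finite piece of the ray.
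- If $0\le\alpha<1$, then $s_k\ge\ln^{1-\alpha}(k+2)-1$, and so $\delta(s)\ge\exp\big(-2(s+1)^{1/(1-\alpha)}\big)$. By Corollary 1 the rule is not safe for $\ell(R)=(1+R)^b$ once $b+1>1/(1-\alpha)$.

**Case II: globally Lipschitz loops.** Let $\ell\equiv\ell_0$. For $0<\kappa\le1$, the harmonic thresholds $\delta_k=\kappa/(k+1)$ satisfy $\kappa \mathrm e^{-s/\kappa}\le\delta(s)\le\kappa \mathrm e^{1-s/\kappa}$. By Theorem 1 and Corollary 1, the rule is safe if $\kappa\ell_0<1$ and is not safe if $\kappa\ell_0>1$.

Theorem 2 also applies to exponentially decaying thresholds of the kind used in [15]. A rule that executes when $\|e\|\ge \mathrm e^{-\omega t}$, with $\omega\geq0$, has $N(\nu)\le1+\nu \mathrm e^{\omega\nu}$ on the ray. If $\omega<\ell_0$, it violates (16) for $\theta$ near one, and so it is not safe for $\mathcal C(\ell)$.

## VII. Conclusions

Under (A1)–(A3), event triggered tracking to any prescribed ultimate bound, with a positive minimum inter-execution time, needs no knowledge of a Lyapunov function. A function that eventually dominates the Lipschitz constants is enough. For classes defined by growth bounds, such a function is also necessary, even for randomized controllers that are free to abandon emulation.

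The cost is paid during transients. For constant or power growth and motions of speed at most one, the worst-case number of executions of the best safe deterministic controller is $\exp((1+o(1))\Lambda(T))$. The rule given here is therefore not a practical substitute for that of [1] when a Lyapunov function is available.

Two questions remain open. Our counterexamples are locally Lipschitz, and we have not shown that polynomial plants themselves force so many executions. Also, Theorem 1 does not bound the time of the last excursion from the target ball uniformly over references, and we do not know whether this is possible with the same information and a uniform minimum inter-execution time.
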